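# SENSITIVITY OF ADDITIVE DECISION TREE ENSEMBLES: A SHORT HARDNESS PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A tree ensemble is sensitive to a set of features if changing only those features can change its decision. Ahmad et al. (2025) proved that checking this is NP-hard, even for a single feature and trees of depth at most 3. Their reduction, like the later one of Varshney et al. (2026), adds a special feature with a tree of its own and then analyzes when that feature decides the outcome.

We give a proof that needs no such feature. Flipping any one bit of an exact cover destroys it, so a classifier that recognizes exact covers is sensitive to every feature if a cover exists, and to none otherwise. One sum of squares defines this classifier. The same few lines prove the single feature, fixed-size subset and all feature cases, with trees of depth at most 2 and leaves in $\{-1,0,1\}$.

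## 1 INTRODUCTION

Additive tree ensembles, such as gradient boosted decision trees, classify an input by the sign of a sum of tree outputs. A basic verification question is whether a chosen set of features, for instance a protected attribute, can change the class while the other features stay fixed. This is the sensitivity problem.

The main theorem of Ahmad et al. (2025) states that the problem is NP-hard for a single feature. Their proof extends a 3CNF formula by a fresh variable and a fresh clause, and turns each clause into a tree of depth 3. It chooses the leaves so that one violated clause outweighs all the others, and then analyzes the fresh variable. Two further arguments handle $k$ features and all features.

The simplest earlier proof we know is due to Varshney et al. (2026), who reduce from Subset Sum using trees of depth 1. They too add a special feature, whose tree outputs $-t\pm\frac12$ for target $t$. A change of class traps a subset sum between two bounds, and integrality forces it to equal $t$. This gives the best possible depth. However, it needs large numbers in the leaves and cannot cover the all feature case, unless P = NP (see Section 3).

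In this paper, we start from a problem whose solutions are already sensitive to every variable, namely Exact Cover. This has two benefits:

1. **Fewer steps.** There is no special feature or tree, no weight or offset to calibrate, and no bounding and rounding of the score. The only arithmetic is to multiply out squares and note when their sum is zero.
2. **One reduction for all variants.** The ensemble does not depend on the set of features being tested. It therefore proves the main theorem of Ahmad et al. and their Corollaries 1 and 2 together, at smaller depth and with three leaf values.

The only result we use without proof is the NP-completeness of Exact Cover (Karp, 1972). This is no more than the Subset Sum proof assumes: Karp derives the hardness of Subset Sum, which he calls Knapsack, from Exact Cover by a further encoding of sets as integers.

**Other related work** The sum of squares below is the standard quadratic formulation of Exact Cover; see Lucas (2014, Section 4.1). Kantchelian et al. (2016) encoded clauses as trees to show that finding a positively classified input is NP-hard. Trees of depth 2 appear in the reduction of Mišić (2020) from Vertex Cover to ensemble optimization. They also appear in a MAX-2-SAT reduction of Amadori et al. (2026), which concerns explanations and implies the all feature case at that depth. Bassan et al. (2024) showed that detecting a globally redundant feature of a perceptron is coNP-complete, a result closely related to the depth 1 case. Our contribution is the short proof, which uses the fact that exact covers are isolated to dispense with any sensitivity gadget.

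## 2 PRELIMINARIES

**Decision Trees** Let $\mathcal F=\{1,\dots,n\}$ be the set of features. A decision tree is a binary tree with a guard $x_j<v$ at each internal node and a number at each leaf, all constants being rational. On input $x$, one follows the guards from the root, and $T(x)$ is the number at the leaf reached. The depth is the largest number of guards on a path from the root to a leaf.

**Tree Ensemble Classifiers** An ensemble is a list of trees $T_1,\dots,T_N$ with score $s(x)=\sum_i T_i(x)$. Its classifier is $c(x)=1$ if $s(x)\ge0$, and $c(x)=0$ otherwise.

The input space may be $\{0,1\}^n$ or $\mathbb R^n$. Our construction uses only the guards $x_j<1$, so a real coordinate behaves exactly like the bit 0 if it is below 1, and like the bit 1 otherwise. We therefore describe it on $\{0,1\}^n$.

**Exact Cover** An instance consists of nonempty subsets $S_1,\dots,S_n$ of a finite set $U$. An exact cover is a selection of these sets such that each element of $U$ lies in exactly one selected set. Deciding whether one exists is NP-complete (Karp, 1972). We identify a selection with $x\in\{0,1\}^n$, where $x_j=1$ means that $S_j$ is selected.

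## 3 THE SENSITIVITY PROBLEM: DEFINITIONS AND HARDNESS

We use the two notions of sensitivity from Ahmad et al. (2025).

**Definition 3.1.** For $F\subseteq\mathcal F$, a classifier $c$ is *$F$-sensitive* if some inputs $x,x'$ agree outside $F$ and have $c(x)\ne c(x')$.

**Definition 3.2.** Let $\sigma(t)=1/(1+e^{-t})$ and $p\ge0$. An ensemble with score $s$ is *$(p,F)$-sensitive* if some inputs $x,x'$ agree outside $F$ and have $\sigma(s(x))\ge\frac12+p$ and $\sigma(s(x'))\le\frac12-p$.

The decision problem has three variants: single feature ($|F|=1$), $k$-sized subset ($|F|=k$ for a fixed $k\ge1$), and all feature ($F=\mathcal F$).

**Theorem 1.** *Deciding whether a tree ensemble classifier is $F$-sensitive for $|F|=1$ is NP-hard. This holds even for trees of depth at most 2 with leaves in $\{-1,0,1\}$.*

*Proof.* Given an instance of Exact Cover, let

$$
s(x)=-\sum_{u\in U}\Big(1-\sum_{j:\,u\in S_j}x_j\Big)^2 .
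$$

Multiplying out gives at most $|U|(n+1)^2$ terms, each of the form $-1$, $x_j$ or $-x_ix_j$. Each term reads at most two bits, so it is a tree of depth at most 2 with leaves in $\{-1,0,1\}$ (Figure 1). Let $c$ be the classifier of this ensemble, which is built in polynomial time.[^1] Then $c(x)=1$ iff every square vanishes, that is, iff $x$ is an exact cover.

Let $F$ be any nonempty set of features, for instance $\{1\}$.

- If there is no exact cover, then $c$ is constant, so it is not $F$-sensitive.
- If $x$ is an exact cover, flip $x_j$ for one $j\in F$. The elements of $S_j$ are now covered twice or not at all, so the class changes. Thus $c$ is $F$-sensitive. □

```
                     x_j < 1                 x_i < 1
   [-1]           yes /   \ no            yes /   \ no
                    [0]   [1]               [0]  x_j < 1
                                              yes /   \ no
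                                                [0]   [-1]
```

Figure 1: The trees for the terms $-1$, $x_j$ and $-x_ix_j$.

The proof allows any nonempty $F$, so the other two variants need no new construction.

**Corollary 1.** *The $k$-sized subset and all feature sensitivity problems are NP-hard, under the same restrictions on depth and leaves.*

*Proof.* Take $F=\{1,\dots,k\}$ or $F=\mathcal F$. In the first case we may assume $n\ge k$, since instances with fewer than $k$ sets can be decided by exhaustive search. □

The parametrized problem follows by rescaling.

**Corollary 2.** *For every fixed $0\le p<\frac12$, all three variants of $(p,F)$-sensitivity are NP-hard for trees of depth at most 2.*

*Proof.* Fix an integer $M\ge1$ with $\sigma(M)\ge\frac12+p$, so that $\sigma(-M)\le\frac12-p$. Multiply every leaf by $2M$ and add a constant tree with value $M$. The new score $M(1+2s(x))$ equals $M$ on exact covers and is at most $-M$ elsewhere. If a cover exists, the pair from Theorem 1 witnesses $(p,F)$-sensitivity. Otherwise every score is negative, and no witness exists. □

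The rescaled score is never zero, so hardness does not depend on how a score of zero is classified.

**Trees of depth 1** Theorem 1 does not subsume the depth 1 result of Varshney et al. (2026). Indeed, with small leaves, depth 2 is the least at which the problem is NP-hard, unless P = NP.

To see this, take $N$ trees of depth at most 1 with integer leaves in $[-W,W]$. The score has the form $\sum_j g_j(x_j)$, where each $g_j$ takes at most $N+1$ values that can be read off from the thresholds. Let $A$ and $B$ be the sets of values of $\sum_{j\in F}g_j$ and $\sum_{j\notin F}g_j$. Both can be computed by adding one feature at a time, as all partial sums are integers in $[-NW,NW]$. The classifier is $F$-sensitive iff

$$\min A+b<0\le\max A+b\quad\text{for some } b\in B.$$

This takes time polynomial in $W$ and the input size. If $F=\mathcal F$, then $B=\{0\}$, and we need only $\min A=\sum_j\min g_j$ and $\max A=\sum_j\max g_j$. That case is polynomial for arbitrary leaves, as Varshney et al. also show.

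**Membership in NP** As Ahmad et al. observe, a witness pair can be checked by evaluating the trees. Over $\mathbb R^n$, each coordinate can be replaced by a threshold, or by the least threshold minus 1, without changing any guard, and untested coordinates can be set to 0. Hence witnesses have polynomial size, and the problems in Theorem 1 and Corollary 1 are NP-complete.

## 4 CONCLUSION

The hardness of sensitivity follows from two observations: ensembles of depth 2 can recognize exact covers, and no exact cover survives the flip of a bit. Together they give a single reduction, with no auxiliary feature, that works for every nonempty set of sensitive features.

[^1]: The list may repeat a tree. If distinct trees are required, collect like terms using $x_j^2=x_j$. The score and the depth bound are unchanged, and the leaves become integers of absolute value at most $2|U|$.
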